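# Adaptive Control with Sparse Identification of Polynomial Dynamics of Unknown Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper develops an adaptive tracking controller that identifies sparse polynomial dynamics without a finite candidate library or a bound on the degree. The plant is fully actuated, its $n$ states are measured exactly, each equation has at most $s$ terms, and $s$ and a disturbance bound are known. Exact tracking of a periodic multisine determines every such plant if and only if no nonzero polynomial with at most $2s$ terms vanishes on the reference. We show that this condition already gives robust identification, uniformly in the degree. For almost every choice of sampling times, $4s(n+1)$ integral measurements yield a model with no spurious terms. Each coefficient error, weighted by the smallest size of its monomial near the sampled points, is at most a constant times the disturbance bound. The number of real operations and integral evaluations is logarithmic in the degree. The constants in these two bounds depend only on $n$, $s$, the reference, and the sampling times, although they can be very large. Without disturbances, identification is exact in finite time and tracking is exponential. For fixed $n\ge2$, on the order of $s^{1-1/n}$ harmonics are necessary and generically sufficient, and the exact number is found for $n=2$.

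## I. Introduction

A model-based controller needs to know which terms appear in the equations of motion and what their coefficients are. Classical adaptive control supplies the coefficients once the terms are given, under persistent excitation [1]. For linear plants, excitation can be checked in advance by counting the spectral lines of the reference [2]. Concurrent learning [3] and integral concurrent learning (ICL) [4] replace persistent excitation with a rank condition on a stack of recorded data.

When the terms are unknown, Sparse Identification of Nonlinear Dynamics (SINDy) [5] selects them from a library, usually all monomials up to a chosen degree. Satharasi et al. [6] brought this idea into the feedback loop by adding an $\ell_1$ penalty to ICL, and proved ultimate boundedness for a full-rank stack. A sequel adds directional forgetting [7]. Mirror-descent laws provide implicit regularization [8] and nearly dimension-free regret [9], and libraries of composed functions are studied in [10].

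These methods fix a finite set of candidates in advance, and enlarging it has a price. A full-rank stack needs as many entries as there are monomials. Uniform recovery by $\ell_1$ minimization needs a number of entries that grows with the logarithm of the library size [11]. It has therefore remained unclear whether sparsity alone, with no limit on the library, permits robust identification during tracking, and which references make this possible.

Sparse interpolation gives partial answers. Ben-Or and Tiwari [12] need no degree bound, but use exact values at a designed geometric sequence of points. A numerical version uses roots of unity [13]. Borodin and Tiwari [14] treat exact univariate data at prescribed positive points. The guarantees in [15], [16] use random samples and bounded degree. Sontag [17] shows that $2r+1$ generic experiments distinguish analytic models with $r$ parameters, without a noise bound or an algorithm. A tracking controller has different data: noisy averages over pieces of a trajectory that only approximately follows a given curve.

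This paper shows that such data suffice for fully actuated polynomial plants with measured state, known sparsity bound, and known disturbance bound. Under a richness condition on the reference, and for almost all sampling times, the stack size, integration window, tracking tolerance, and weighted noise gain can all be chosen independently of the degree (Theorems 2 and 3). For multisines the richness condition is necessary, and the stack size is within a factor of eight of the least that tolerates tracking error (Theorem 5). Theorem 4 is a sparse nonlinear counterpart of the spectral-line count in [2].

The main difficulty is that a fixed tracking error changes a monomial of high degree by an arbitrarily large factor. Excitation therefore cannot be transferred from the reference to the state by continuity. Instead, we prove that the terms of a sparse polynomial can nearly cancel on only a few stack entries, whatever its degree (Theorem 1). This is a discrete multivariate relative of the Turán–Nazarov inequality [18]. Its proof borrows the splitting of exponents at gaps from lacunary factorization [19], dominant monomials from tropical geometry [20], and dimension counting from [17]. The inequality then allows the exponents to be read from the logarithms of residuals.

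## II. Problem Formulation

Consider the system
$$\dot x=f(x)+g(x)u+d(t),\qquad x(0)=x_0,\tag{1}$$
with measured state $x\in\mathbb R^n$. The disturbance is measurable and satisfies $\|d(t)\|\le\delta$ for a known $\delta\ge0$. The components of the drift are
$$f_j(x)=\sum_{\alpha\in S_j}\theta_{j,\alpha}x^\alpha,\qquad S_j\subset\mathbb N^n,\quad |S_j|\le s,\tag{2}$$
where $\mathbb N=\{0,1,\dots\}$, $x^\alpha=x_1^{\alpha_1}\cdots x_n^{\alpha_n}$, and the listed coefficients are nonzero. The integer $s\ge1$ is known. The supports, the coefficients, and the degree $D$ of $f$ are unknown, and no bounds on them are given. Unmarked norms are Euclidean.

**Assumption 1.** The matrix $g$ is known and locally Lipschitz, and it has a locally Lipschitz right inverse $g^+$.

The objective is to identify $f$ while tracking a real-analytic reference $x_d:\mathbb R\to\mathbb R^n$, with $x_d$ and $\dot x_d$ bounded on $[0,\infty)$. For $q\ge2$, call $x_d$ *$q$-rich* if

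- **(R1)** no nonzero polynomial with at most $q$ terms vanishes identically along $x_d$, and
- **(R2)** the functions $\dot x_{d,j}/x_{d,j}$, $j=1,\dots,n$, are linearly independent.

**Assumption 2.** The reference is $2s$-rich.

This assumption concerns only the reference. A *multisine with $h$ harmonics*, $h\ge1$, is a reference whose components are real trigonometric polynomials of degree at most $h$, constant terms included.

**Lemma 1.** For a multisine, (R1) implies (R2).

*Proof.* Write $x_{d,j}(t)=Q_j(\mathrm e^{\mathrm it})$ with nonzero rational functions $Q_j$. If (R2) fails, then $\sum_jv_jQ_j'/Q_j=0$ for some real $v\ne0$. Taking residues gives $\sum_jv_j\operatorname{ord}_wQ_j=0$ for all $w\in\mathbb C$. This linear system has integer coefficients, so it has a nonzero integer solution $v'$. The function $\prod_jQ_j^{v'_j}$ has no finite zeros or poles, so it is a constant, which is real. Clearing denominators gives a binomial that vanishes along $x_d$, contrary to (R1). ∎

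Let $e=x-x_d$. The controller combines certainty equivalence with a funnel gain [21]:
$$u=g^+(x)\Big(\dot x_d-\hat f(x)-\frac{k\,e}{1-\|e\|^2/\psi(t)^2}\Big).\tag{3}$$
Here $k>0$, and $\psi$ is a positive nonincreasing $C^1$ function with $\psi(0)>\|e(0)\|$. As in batch identifiers [22], the estimate changes at a discrete time. It is zero until the stack is complete, and is the output of Algorithm 1 afterwards. The error satisfies
$$\dot e=-\frac{k\,e}{1-\|e\|^2/\psi^2}+f(x)-\hat f(x)+d.\tag{4}$$

## III. Parameter Estimator Design

Set
$$N=4s(n+1),\qquad K_q=(q-1)(n+1).$$
Given sampling times $t_1,\dots,t_N$ and a window $0<T<\min_it_i$, the history stack consists of
$$U_i=\frac1T\Big(x(t_i)-x(t_i-T)-\int_{t_i-T}^{t_i}g(x)u\,d\tau\Big),\qquad Y_i(\alpha)=\frac1T\int_{t_i-T}^{t_i}x(\tau)^\alpha\,d\tau .$$
The $N$ state segments are stored, and $Y_i(\alpha)$ is evaluated only when the estimator requests it.

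Let $z_i=x_d(t_i)$. When its coordinates are nonzero, put $\xi_i=\ln|z_i|$, componentwise. For $\varepsilon>0$, define the cell
$$B_i=\{x:\ x\text{ has the same signs as }z_i,\ \ \|\ln|x|-\xi_i\|\le\varepsilon\}.$$
Call the stack *admissible* if $x(\tau)\in B_i$ on the $i$th window, for every $i$. The smallest size of a monomial on the cells is
$$m_\alpha=\mathrm e^{-\varepsilon\|\alpha\|}\min_i|z_i^\alpha|.\tag{5}$$

The equations are estimated separately. In this section we fix $j$, drop it from $S_j$ and $\theta_{j,\alpha}$, and write $y_i$ for the $j$th component of $U_i$. Coefficients outside a support are zero.

**Lemma 2.** The stack satisfies
$$y_i=\sum_{\alpha\in S}\theta_\alpha Y_i(\alpha)+d_i,\qquad |d_i|\le\delta.\tag{6}$$
If it is admissible, then $|Y_i(\alpha)|\ge m_\alpha>0$. Moreover, for each $i$ and $\beta$ there is a probability measure $\nu_{i,\beta}$ on $B_i$ such that, for all $\alpha$,
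$$\frac{Y_i(\alpha)}{Y_i(\beta)}=\int x^{\alpha-\beta}\,d\nu_{i,\beta},\tag{7}$$
$$\left|\ln\Big|\frac{Y_i(\alpha)}{Y_i(\beta)}\Big|-(\alpha-\beta)^\top\xi_i\right|\le\varepsilon\|\alpha-\beta\|.\tag{8}$$

*Proof.* Integrating (1) gives (6). Every monomial has constant sign on $B_i$. This gives the lower bound, and shows that $x(\tau)^\beta/(TY_i(\beta))$ is a probability density on the window. Its image under $\tau\mapsto x(\tau)$ is $\nu_{i,\beta}$. On $B_i$, the integrand in (7) has constant sign, and the logarithm of its modulus is within $\varepsilon\|\alpha-\beta\|$ of $(\alpha-\beta)^\top\xi_i$. This gives (8). ∎

The error in (8) depends only on the difference of the exponents. This is why one window length will serve all degrees.

### A. Selection of the Sampling Times

**Lemma 3.** Under Assumption 2, for almost every $(t_1,\dots,t_N)\in(0,\infty)^N$, the points $z_i$ have nonzero coordinates and the following hold.

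1. Every square matrix $(z_i^\gamma)$ of order at most $2s$, with distinct indices $i$ and distinct exponents $\gamma\in\mathbb Z^n$, is invertible.
2. Any $n+1$ of the points $\xi_i$ are affinely independent.
3. There is $\rho>0$ such that, for any $q\le2s$ affine functions $\ell_1,\dots,\ell_q$ on $\mathbb R^n$ with distinct gradients, at most $K_q$ indices $i$ satisfy
$$|\ell_a(\xi_i)-\ell_b(\xi_i)|\le\rho\|\nabla\ell_a-\nabla\ell_b\|\quad\text{for some }a\ne b.\tag{9}$$

*Proof.* By (R1), each coordinate of $x_d$ has isolated zeros. It therefore suffices to work in a box $\prod_i\mathcal J_i$ of compact intervals on which no coordinate vanishes. Put $\xi(t)=\ln|x_d(t)|$. By (R2) and analytic continuation, no nonzero affine function vanishes along $\xi$ on an interval.

Suppose that the values of an analytic map $F$ span $\mathbb R^q$ on each of $q$ intervals. One can successively choose a point in each interval so that the values are independent. The determinant of these values is thus a nonzero analytic function of the $q$ times, and its zero set is null. Apply this to $F=(1,\xi)$, and to $F=(x_d^\gamma)_{\gamma\in\Gamma}$ for the countably many $\Gamma\subset\mathbb Z^n$ with $|\Gamma|\le2s$. The latter maps span by (R1), after clearing denominators. This proves 1) and 2).

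For 3), we use the following facts about globally subanalytic sets [23]. Closure preserves dimension, subanalytic maps do not increase it, and subanalytic maps with finite fibers preserve it.

Fix $q\ge2$, a set $I$ of $K_q+1$ indices, and a pair $a_i\ne b_i$ for each $i\in I$. Let $\Sigma$ be the set of all tuples
$$\bar\ell=\Big(\frac{\ell_{a_i}-\ell_{b_i}}{\|\nabla\ell_{a_i}-\nabla\ell_{b_i}\|}\Big)_{i\in I}.$$
We may take $\ell_1=0$, so the semialgebraic set $\overline\Sigma$ has dimension at most $K_q$. Define
$$W=\Big\{(\bar\ell,\tau)\in\overline\Sigma\times\prod_{i\in I}\mathcal J_i:\ \bar\ell_i(\xi(\tau_i))=0\text{ for all }i\in I\Big\}.$$
Each $\bar\ell_i$ has unit gradient, so $\bar\ell_i\circ\xi$ has finitely many zeros in $\mathcal J_i$. Hence $\dim W\le K_q<|I|$, and the projection of $W$ onto the times is null. Discard these null sets for the finitely many choices of $q$, $I$, and pairs.

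Suppose that no $\rho$ works at a remaining tuple of times. Take violations with $\rho\to0$, and pass to a subsequence with the same $q$, $I$, and pairs. The functions $\bar\ell_i$ have unit gradients and $\bar\ell_i(\xi_i)\to0$, so a further subsequence converges in $\overline\Sigma$. The limit places $(t_i)_{i\in I}$ in a discarded projection, a contradiction. ∎

### B. Degree-Independent Excitation

Fix sampling times as in Lemma 3. For $I=\{i_0<\dots<i_n\}$, let $\Xi_I$ be the matrix with rows $(\xi_{i_l}-\xi_{i_0})^\top$, $l=1,\dots,n$. Put
$$H=\max_I\|\Xi_I^{-1}\|,\qquad L=1+\max_i\|\xi_i\|.$$
For $r\ge1$, let $\mu(r)\in(0,1]$ be the minimum of $1/\|V^{-1}\|_\infty$ over the finitely many matrices $V$ in Lemma 3(1) whose exponents have norm at most $r$. Define
$$c(r)=\tfrac14\mu(r)\mathrm e^{-Lr},\qquad G(r)=\frac2\rho\ln\frac{2s}{c(r)},\qquad r_0=1,\quad r_{l+1}=2r_l+G(r_l).$$
With $r_*=r_{2s-1}$, select
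$$c=c(r_*),\qquad 0<\varepsilon\le\min\Big\{1,\ \frac\rho2,\ \frac{c}{s\,r_*},\ \frac1{4H\sqrt n}\Big\}.\tag{10}$$
These constants depend only on $s$ and the points $z_i$.

**Theorem 1.** For every admissible stack and every polynomial $\sum_\alpha a_\alpha x^\alpha$ with $1\le q\le2s$ terms, of any degree,
$$\Big|\sum_\alpha a_\alpha Y_i(\alpha)\Big|\ \ge\ c\,\max_\alpha|a_\alpha Y_i(\alpha)|\tag{11}$$
for all but at most $K_q$ indices $i$.

*Proof. Part 1: Clusters.* Partition the exponents into singletons and set $l=0$. While two clusters contain points at distance at most $G(r_l)$, merge those two clusters and increase $l$ by one. Diameters remain at most $r_l$, and there are at most $q-1$ merges. We obtain $r\le r_*$ and a partition into $q'$ clusters of diameter at most $r$, separated by more than $G(r)$. Since $c(\cdot)$ is nonincreasing, $c(r)\ge c$ and $\varepsilon\le c(r)/(sr)$.

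In each cluster $\mathcal C$, choose $\beta_{\mathcal C}$ to maximize $|a_\alpha|$, and define
$$P_{\mathcal C}(x)=\sum_{\alpha\in\mathcal C}\frac{a_\alpha}{a_{\beta_{\mathcal C}}}x^{\alpha-\beta_{\mathcal C}},\qquad \ell_{\mathcal C}(\xi)=\ln|a_{\beta_{\mathcal C}}|+\beta_{\mathcal C}^\top\xi .$$

*Part 2: Exceptional indices.* The largest coefficient of $P_{\mathcal C}$ has modulus one. By the definition of $\mu$, at most $|\mathcal C|-1$ indices satisfy $|P_{\mathcal C}(z_i)|<\mu(r)$. Discard these indices for all clusters. Also discard the indices that satisfy (9) for the functions $\ell_{\mathcal C}$. In total, at most $(q-q')+K_{q'}\le K_q$ indices are discarded.

*Part 3: Dominance.* Fix a remaining index $i$, and put $M_{\mathcal C}=|a_{\beta_{\mathcal C}}Y_i(\beta_{\mathcal C})|$. For distinct clusters, (8) and the failure of (9) give
$$\big|\ln(M_{\mathcal C}/M_{\mathcal C'})\big|\ge(\rho-\varepsilon)\|\beta_{\mathcal C}-\beta_{\mathcal C'}\|\ge\ln\frac{2s}{c(r)}.$$
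Let $\mathcal C$ have the largest value, $M=M_{\mathcal C}$. By (8), each term of a cluster $\mathcal C'$ has modulus at most $\mathrm e^{Lr}M_{\mathcal C'}$. Hence every term is at most $\mathrm e^{Lr}M$ in modulus, and the terms outside $\mathcal C$ total at most $\mathrm e^{Lr}c(r)M=\mu(r)M/4$.

For $x\in B_i$, the mean value theorem in logarithmic coordinates gives
$$|P_{\mathcal C}(x)-P_{\mathcal C}(z_i)|\le2sr\varepsilon\,\mathrm e^{Lr}\le\mu(r)/2 .$$
By (7), the sum over $\mathcal C$ has modulus $M\,|\int P_{\mathcal C}\,d\nu_{i,\beta_{\mathcal C}}|\ge\mu(r)M/2$. The whole sum therefore has modulus at least $\mu(r)M/4=c(r)\mathrm e^{Lr}M$, which proves (11). ∎

### C. Recovery of the Exponents

For a single monomial without disturbance, $\ln|y_i|$ is nearly affine in $\xi_i$, and its slope is the exponent. The estimator applies this observation to the residual left after the terms already found are eliminated. Set
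$$\Lambda=\ln(4s^2/c),\qquad R=1+\sqrt n\,(2H\Lambda+1).$$
Let $\Pi:\mathbb R^n\to\mathbb N^n$ replace negative entries by zero and then round. Given residuals $\tilde y_i$ that are nonzero on $I=\{i_0<\dots<i_n\}$, the exponent update is
$$v\leftarrow\Pi\big(v+\Xi_I^{-1}b(v)\big),\qquad b_l(v)=\ln\Big|\frac{\tilde y_{i_l}}{Y_{i_l}(v)}\Big|-\ln\Big|\frac{\tilde y_{i_0}}{Y_{i_0}(v)}\Big|.\tag{12}$$

> **Algorithm 1: Sparse identification without a degree bound**
>
> For $\kappa=1,2,4,8,\dots$:
>
> 1. Set $\mathcal L=\{\emptyset\}$.
> 2. Process each $A\in\mathcal L$ with $|A|<s$, in order of increasing size. For each set $J$ of $|A|$ indices such that $(Y_i(\alpha))_{i\in J,\alpha\in A}$ is invertible:
>    - Fit $y_i$ exactly on $J$ using the exponents in $A$. Let $\tilde y_1,\dots,\tilde y_N$ be the residuals, with $\tilde y=y$ if $A=\emptyset$.
>    - For each set $I$ of $n+1$ indices with nonzero residuals, apply (12) $\kappa$ times from $v=0$. Add $A\cup\{\beta\}$ to $\mathcal L$ for every $\beta\in\mathbb N^n\setminus A$ with $\|\beta-v\|\le R$.
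> 3. Search for $A\in\mathcal L$ and coefficients $\vartheta$ supported on $A$ such that $|y_i-\sum_\alpha\vartheta_\alpha Y_i(\alpha)|\le3s\delta/c$ for at least $N/2$ indices.
> 4. If a pair is found, delete the coefficients with $m_\alpha|\vartheta_\alpha|\le4s\delta/c^2$, return the result as $\hat\theta$, and stop.

**Lemma 4.** If the stack is admissible and $2^\kappa\ge D$, then Step 3 finds a pair.

*Proof.* Let $A$ be a largest subset of $S$ in $\mathcal L$. If $A=S$, the true coefficients pass Step 3. Otherwise, put
$$M_i=\max_{\alpha\in S\setminus A}|\theta_\alpha Y_i(\alpha)|>0,\qquad y_i'=y_i-\sum_{\alpha\in A}\theta_\alpha Y_i(\alpha),$$
so that $|y_i'|\le sM_i+\delta$. If $M_i\le2\delta/c$ for at least $N/2$ indices, then the restriction of $\theta$ to $A$ passes Step 3. Suppose instead that $M_i>2\delta/c$ for more than $N/2$ indices. We show that Step 2 adds an element of $S\setminus A$ to $A$, which is a contradiction.

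*Part 1: Elimination.* Let $w_i=\max\{M_i,\delta\}$, and let $\mathbf Y_i$ be the row $(Y_i(\alpha))_{\alpha\in A}$. By Theorem 1, these rows have rank $|A|$. Following the maximal-volume principle [24], choose $J$ to maximize $|\det(\mathbf Y_l/w_l)_{l\in J}|$. Cramer's rule gives
$$\frac{\mathbf Y_i}{w_i}=\sum_{l\in J}\lambda_{il}\frac{\mathbf Y_l}{w_l},\qquad|\lambda_{il}|\le1 .$$
The residuals for this $J$ are therefore
$$\tilde y_i=y_i'-\sum_{l\in J}\lambda_{il}\frac{w_i}{w_l}\,y_l'.$$
Since $|y_i'|\le(s+1)w_i$ and $|J|\le s-1$, we have $|\tilde y_i|\le2s^2w_i$. This also holds for $A=\emptyset$.

The numbers $\tilde y_i-d_i$ are the stack values of a polynomial supported in $S$, whose coefficients on $S\setminus A$ are the true ones. By Theorem 1, $|\tilde y_i|\ge cM_i-\delta$ except at $K_s$ indices or fewer. As $N/2-K_s>ns$, more than $ns$ indices satisfy
$$\tfrac c2M_i\le|\tilde y_i|\le2s^2M_i.\tag{13}$$
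Among them is a set $I$ of $n+1$ indices at which the same $\beta\in S\setminus A$ attains $M_i$.

*Part 2: Contraction.* For this $I$, (13) gives $|b_l(\beta)|\le\Lambda$. By (8), each entry of $b(v)-b(\beta)-\Xi_I(\beta-v)$ has modulus at most $2\varepsilon\|v-\beta\|$. Using (10),
$$\|v+\Xi_I^{-1}b(v)-\beta\|\le H\sqrt n\,\big(\Lambda+2\varepsilon\|v-\beta\|\big)\le H\sqrt n\,\Lambda+\tfrac12\|v-\beta\|.$$
The map $\Pi$ increases the distance to $\beta$ by at most $\sqrt n/2$. Since $\|\beta\|\le D\le2^\kappa$, after $\kappa$ steps
$$\|v-\beta\|\le2^{-\kappa}\|\beta\|+\sqrt n\,(2H\Lambda+1)\le R .$$
Thus $A\cup\{\beta\}\in\mathcal L$. ∎

An *operation* means a real arithmetic operation, comparison, rounding, logarithm, or exponential, or the evaluation of one entry $Y_i(\alpha)$.

**Theorem 2.** On every admissible stack, Algorithm 1 stops after at most $C'\ln(2+D)$ operations, where $C'$ depends only on $n$, $s$, and $R$. With $C=8s/c^2$, its output satisfies
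$$\operatorname{supp}\hat\theta\subseteq S,\qquad m_\alpha|\hat\theta_\alpha-\theta_\alpha|\le C\delta\quad\text{for all }\alpha.\tag{14}$$

*Proof.* Each processed set generates at most $4^N(2R+1)^n$ new sets, and there are at most $s$ generations. Step 3 consists of boundedly many linear feasibility problems of bounded size. A pass therefore costs $O(\kappa)$ operations. Lemma 4 and the doubling of $\kappa$ give the stated total.

Let $\vartheta$ be any vector accepted in Step 3. By (6),
$$\Big|\sum_\alpha(\theta_\alpha-\vartheta_\alpha)Y_i(\alpha)\Big|\le4s\delta/c$$
for at least $N/2>K_{2s}$ indices. The difference has at most $2s$ terms, so (11) holds at one of these indices. Hence $m_\alpha|\theta_\alpha-\vartheta_\alpha|\le4s\delta/c^2$ for every $\alpha$. Step 4 therefore deletes every term outside $S$. Each deletion changes a weighted coefficient by at most $4s\delta/c^2$, which proves (14). ∎

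## IV. Stability Analysis

It remains to show that the closed loop produces an admissible stack. Choose $\psi_\infty>0$ so that the closed ball of radius $2\psi_\infty$ about each $z_i$ lies in $B_i$. Choose $0<T<\min_it_i$ so that $\|x_d(\tau)-z_i\|\le\psi_\infty$ on the $i$th window. Let $\psi(t)=\psi_\infty$ for $t\ge\min_it_i-T$. Algorithm 1 is applied to each equation at $t_s=\max_it_i$.

**Theorem 3.** Suppose that Assumptions 1 and 2 hold. For almost every choice of $N=4s(n+1)$ sampling times, the constants $\varepsilon,\psi_\infty,T,C,C'$ above can be chosen to depend only on $n$, $s$, $x_d$, and those times. For every drift (2), every $\delta\ge0$ and disturbance bounded by $\delta$, every $x_0$, and every $k>0$, the following hold.

1. The closed loop has a unique global solution, $x$ and $u$ are bounded, and $\|e(t)\|<\psi(t)$ for all $t\ge0$.
2. At time $t_s$, each equation is estimated in at most $C'\ln(2+D)$ operations, and the estimate satisfies (14). In particular, $S_j$ is recovered exactly if $m_\alpha|\theta_{j,\alpha}|>C\delta$ for all $\alpha\in S_j$.
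3. For $t\ge t_s$,
$$\|e(t)\|\le\mathrm e^{-k(t-t_s)}\|e(t_s)\|+\frac{(1+C\chi)\delta}{k},\qquad \chi=\sum_{j=1}^n\sum_{\alpha\in S_j}\frac{\sup_{x\in\mathcal X}|x^\alpha|}{m_\alpha},\tag{15}$$
where $\mathcal X$ is the set of points within $\psi_\infty$ of $x_d([0,\infty))$.

If $\delta=0$, then $\hat f=f$ from time $t_s$ onward, and $e$ converges to zero exponentially.

*Proof. Part 1: The interval $[0,t_s]$.* On the region $\|e\|<\psi(t)$, the right side of (4) is measurable in $t$ and locally Lipschitz in $e$, so there is a unique maximal solution. The state is bounded on this region. For any fixed polynomial $\hat f$, there is thus a finite $\Delta$ with $\|f-\hat f+d\|\le\Delta$ there. The function $V=\|e\|^2/\psi^2$ satisfies
$$\dot V\le-\frac{2kV}{1-V}+\frac{2(\Delta+\sup|\dot\psi|)}{\psi_\infty}$$
almost everywhere. The right side is negative for $V$ near one, so $V$ stays below a constant smaller than one. With $\hat f=0$, the solution therefore reaches $t_s$, and $u$ is bounded.

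*Part 2: The update at $t_s$.* On the $i$th window, $\|x(\tau)-z_i\|\le2\psi_\infty$. The stack is admissible, and Theorem 2 gives 2).

*Part 3: The interval $[t_s,\infty)$.* The argument of Part 1 applies to the new polynomial $\hat f$ and completes 1). Since $\hat f$ has no spurious terms, (14) gives $\|f(x)-\hat f(x)\|\le C\chi\delta$ on $\mathcal X$. The gain in (4) is at least $k$. Hence $\frac{d}{dt}\|e\|\le-k\|e\|+(1+C\chi)\delta$ almost everywhere, and integration gives (15). ∎

**Remark 1.** If all coordinates of all $z_i$ exceed one in modulus, then $m_\alpha\ge1$ for small $\varepsilon$. Every coefficient error is then at most $C\delta$, whatever the degree. In general, some weight is needed. On $\|x\|\le1/2$, a monomial of high enough degree with coefficient one is smaller than any given $\delta>0$, and the disturbance can cancel it.

## V. Excitation Study

This section determines which multisines satisfy Assumption 2, and how far the hypotheses of Theorem 2 can be weakened. Condition (R1) asks for the shortest polynomial that vanishes on a curve. The same question for determinantal varieties is studied in [25]. Below, "almost every" refers to Lebesgue measure on the Fourier coefficients.

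**Theorem 4.** Let $n\ge2$ and $q\ge2$, and consider multisines with $h$ harmonics.

1. If $h\ge n\lfloor q^{1-1/n}\rfloor$, almost every one is $q$-rich.
2. If $h\le(q-1)^{1-1/n}/(2n)$, none is $q$-rich.
3. If $n=2$, almost every one is $q$-rich when $q\le2h^2+3h$, and none is otherwise.

*Proof.* By Lemma 1, only (R1) matters. For a set $\mathcal M$ of $q$ monomials, the Gram determinant over one period is a polynomial in the Fourier coefficients. There are countably many such sets. For the positive claims, it therefore suffices to show that no $\mathcal M$ is dependent along every multisine with $h$ harmonics.

*Part 1.* Let $\sigma=\lfloor q^{1-1/n}\rfloor$. For $l=1,\dots,\sigma$, let $b_l=(2^l,3^l,5^l,\dots)$, using the first $n$ primes. By the Vandermonde determinant, no nonzero polynomial with at most $\sigma$ terms vanishes at all the $b_l$.

Choose $n\sigma$ distinct phases $\tau_{jl}\in[0,2\pi)$. Since $h\ge n\sigma$, trigonometric Hermite interpolation gives multisines $P_0,P_1$ with
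$$P_0(\tau_{jl})=b_l,\qquad P_1(\tau_{jl})=0,\qquad \dot P_1(\tau_{jl})=\mathbf e_j,$$
where $\mathbf e_j$ is the $j$th coordinate vector. As $Q\to\infty$, the value of $P_0+QP_1$ at $\tau_{jl}+w/Q$ tends to $b_l+w\mathbf e_j$.

Suppose that $\mathcal M$ is dependent along all these references. Normalize the relations and take a subsequential limit. This gives a nonzero polynomial $F$, with $q'\le q$ terms, that vanishes on every line $b_l+\mathbb R\mathbf e_j$. Write $F=\sum_ax_j^aF_a$, with $F_a$ independent of $x_j$. Each $F_a$ vanishes at all the $b_l$, so each nonzero $F_a$ has at least $\sigma+1$ terms. Thus each variable occurs with at most $q'/(\sigma+1)$ different exponents, and
$$q'\le\big(q'/(\sigma+1)\big)^n .$$
This implies $\sigma+1\le q^{1-1/n}$, a contradiction.

*Part 2.* Let $a=\lceil(2hn)^{1/(n-1)}\rceil$. There are $a^n\ge2hn(a-1)+2$ monomials with all exponents below $a$. Along the reference, they lie in a space of trigonometric polynomials of dimension $2hn(a-1)+1$. Richness therefore requires
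$$q-1\le2hn(a-1)<(2hn)^{n/(n-1)},$$
which proves 2).

*Part 3.* With $w=\mathrm e^{\mathrm it}$, the reference lies on the projective curve parametrized by $[w^h:w^hx_{d,1}:w^hx_{d,2}]$. These entries are polynomials of degree at most $2h$, so the reference satisfies a nonzero equation of degree at most $2h$. Its real or imaginary part is a nonzero real relation with at most $2h^2+3h+1$ terms. This proves the negative claim.

Now let $q\le2h^2+3h$, and suppose that $\mathcal M$ is dependent along every real multisine. Dependence is a polynomial condition. It therefore holds along every curve in the space $\mathscr C$ of pairs of complex Laurent polynomials in $w$ with exponents in $[-h,h]$.

Fix a bound on the total degree in $\mathcal M$. Among complex polynomials within this bound, let $Z$ be the set of $q$-dimensional subspaces that contain, for each curve in $\mathscr C$, a nonzero element vanishing on that curve. Then $Z$ is a nonempty Zariski-closed subset of a Grassmannian. It is invariant under invertible affine substitutions, because $\mathscr C$ is.

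Borel's theorem states that a connected solvable linear algebraic group acting on a nonempty complex projective variety has a fixed point [26, Thm. 10.4]. As in the theory of generic initial ideals [27, Sec. 15.9], we use the triangular group
$$(x_1,x_2)\mapsto(a_1x_1+b_1,\ a_2x_2+a_3x_1+b_2),\qquad a_1a_2\ne0.$$
A fixed subspace $E\in Z$ is invariant under diagonal scalings, so it is spanned by monomials. It is also closed under $\partial_1$, $\partial_2$, and $x_1\partial_2$.

If $E$ contained a monomial with $x_2$-exponent at least $2h$, these operators would generate all $2h^2+3h+1>q$ monomials of degree at most $2h$. Hence every element of $E$ has degree below $2h$ in $x_2$. Consider the curve $(w^h+w^{-h},\,w)\in\mathscr C$. The function $w$ has degree $2h$ over the field $\mathbb C(w^h+w^{-h})$, so no nonzero element of $E$ vanishes on this curve. This contradicts $E\in Z$. ∎

**Theorem 5.**

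1. The state and input under exact, disturbance-free tracking of $x_d$ determine every drift of the form (2) if and only if (R1) holds with $q=2s$.
2. Consider a stack with at most $ns$ entries and disjoint windows. For any points $z_i$ with nonzero coordinates and any $\varepsilon>0$, two distinct drifts of the form (2) can produce the same admissible stack with $d=0$.

*Proof. Part 1.* The data determine exactly the function $f(x_d(\cdot))$. The differences of two polynomials with at most $s$ terms each are precisely the polynomials with at most $2s$ terms. This proves 1).

*Part 2.* We claim that, given $ns$ nonempty open sets in $\mathbb R^n$, some real combination of at most $2s$ functions $\mathrm e^{\alpha^\top\xi}$, $\alpha\in2\mathbb Z^n$, takes both signs on each set. The proof is by induction on $s$, and the case $s=0$ is vacuous.

Choose one rational point in each set, with the points in general position. There is a nonconstant rational affine function $\ell$ that vanishes at $n$ of the points and is negative at the rest. For $s\ge2$, take a facet of their convex hull. Choose $\eta>0$ so small that $\ell$ takes both values $\pm\eta$ on each of those $n$ sets, and $\ell<-3\eta$ at the other points. Shrink the other sets to lie in $\{\ell<-3\eta\}$, and let $F_0$ be supplied for them by induction. Define
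$$F=F_0+\mathrm e^{Q(\ell+2\eta)}-\mathrm e^{2Q(\ell+\eta)},\qquad Q\nabla\ell\in2\mathbb Z^n .$$
As $Q\to\infty$, $F\to F_0$ where $\ell<-3\eta$. Also $F\to+\infty$ where $\ell=-\eta$, and $F\to-\infty$ where $\ell=\eta$. A large $Q$ proves the claim.

Apply the claim to the open $\varepsilon$-balls about the $\xi_i$, repeating balls if necessary. Substitute $\xi=\ln|x|$ and clear denominators. The result is a nonzero polynomial with at most $2s$ terms and a zero $z_i'$ in each $B_i$. Splitting its terms gives two distinct drifts that agree at all the $z_i'$. A trajectory that rests at $z_i'$ during the $i$th window gives the same stack for both. ∎

## VI. Discussion

For multisines, Lemma 1 and Theorems 3 and 5 give a dichotomy. Either two sparse plants cannot be distinguished even by perfect tracking data, or all sparse plants are identified robustly, in the sense of (14), with constants independent of the degree. No reference identifies each plant while forcing the weighted noise gain to diverge with the degree. The least stack size for which Theorem 2 can hold exceeds $ns$ and is at most $4s(n+1)\le8ns$.

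The example in [6] has $n=2$ and at most three terms per equation. For this class, Theorem 4 shows that one harmonic never suffices, while almost every reference with two harmonics does. A stack of 36 entries then covers every degree. Two harmonics in fact suffice for up to seven terms per equation. Yet the library of all monomials of degree at most four is rank deficient along every such reference.

The same guarantee is out of reach of $\ell_1$ minimization. If every $2\sigma$-sparse vector in $\mathbb R^p$ minimizes the $\ell_1$ norm among the vectors with the same $N$ linear measurements, then $N\ge\sigma\ln(p/(4\sigma))/\ln9$ [11, Thm. 10.11]. Fixed positive weights can be absorbed into the columns. For $s\ge2$, weighted basis pursuit on a stack of fixed size therefore fails for some $s$-sparse vector once the library is large enough. Basis pursuit is the vanishing-penalty limit of the cost used in [6].

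The results have several limitations. The recursion behind (10) can make $c$ and $\varepsilon$ extremely small, and the bound on $C'$ is at least exponential in $n$ and $s$. No numerical evaluation is reported, and Algorithm 1 is not claimed to be competitive on small libraries. The operation count assumes exact real arithmetic and exact integrals. The control effort and the constant $\chi$ in (15) depend on the true drift. Finally, the analysis covers process disturbances but not errors in the measured state.

## VII. Conclusion

This paper shows that sparse polynomial dynamics can be identified during tracking without choosing a degree. For fully actuated plants with measured state and known sparsity and disturbance bounds, a $2s$-rich reference and $4s(n+1)$ generically timed integral measurements suffice. The estimate has no spurious terms, and its weighted error bound does not depend on the degree. For multisines the richness condition is necessary, and in fixed dimension $n\ge2$ it requires on the order of $s^{1-1/n}$ harmonics. Open problems include selecting references and sampling times that give moderate constants, and treating measurement noise and underactuation.
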